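\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\mathrm d}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Esupp}{\mathrm{Esupp}}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}

\title{Arrival times under soft disturbances:\\ a short proof of existence, uniqueness and phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the model of Bertacchi, Zucca and Ambrosini for the arrival dates of a large population. Competition of strength $a>0$ rewards early arrival, while a disturbance, whose date has a compactly supported density, spares each individual already present with probability $p\in[0,1)$. Their main theorem identifies the unique evolutionarily stable strategy (ESS), meaning a law of arrival under which every date in use is optimal. It also shows that a positive fraction of the population arrives at time $0$ exactly when $a$ exceeds a threshold $a_M(p)$. We give a short proof of the whole theorem, with no further assumption. The ESS condition is equivalent to one pointwise identity, and this identity is a separable differential equation valid at all times and in all regimes. The shape of the ESS and the threshold are read from its solution.
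\end{abstract}

\section{Introduction}\label{sec:intro}

A migratory bird which reaches its breeding grounds early meets few competitors, but it is more exposed to a late frost or storm. The same conflict affects the dates of germination, emergence and reproduction of many species. Iwasa and Levin \cite{IL} modelled it by means of a disturbance which occurs at a random date and kills everybody present, and found that competition spreads the arrivals over a period of time. Bertacchi, Zucca and Ambrosini \cite{BZA} allowed the disturbance to be \emph{soft}, so that an exposed individual survives with probability $p$. They discovered a phase transition: if $0<p<1$ and competition is strong enough, part of the population arrives all at once on the first available date.

The proof of their main result, \cite[Theorem 3.5]{BZA}, is the only one we know. It begins with a structural study of an arbitrary ESS (\cite[Lemma 5.4]{BZA}), which excludes atoms away from $0$, locates the support, examines its gaps and establishes absolute continuity. A differential equation is then solved from the first arrival onwards. The date of that arrival and the mass at $0$ are unknown, and they are determined by discussing the possible cases. A separate computation is devoted to an upper bound on the mass at $0$.

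Here we show that the structural study and the exclusion of cases can both be dispensed with. The expected fitness has the form $e^{-aF}H$, where $F$ is the distribution function of the arrivals and $H$ is absolutely continuous and nondecreasing, whatever $F$ may be. We prove in a few lines that $F$ is an ESS with fitness $\lambda$ if and only if
\[
e^{aF}=\max(1,H/\lambda).
\]
This gives a closed equation for $H$, starting from the known value $H(0)=p$. The only unknown left is $\lambda$, and it is fixed by the requirement that the total mass be $1$.

Several ingredients come from earlier work. The separation of variables, the fact that fitness is constant after the first arrival, and the substitution which yields the bound $\gamma<1-a_M/a$ below are all in \cite{BZA}. Arguments based on equal payoffs along the support are classical in timing games (see \cite{BC}), and truncated formulas for equilibrium distributions appear in other rank-based contests (see for instance \cite[Theorem 2.2]{NZ}). The identity above has the form of Skorokhod's reflection formula \cite{Sk} for a monotone path. Our contribution is to use it as an exact reformulation of the problem, which treats all regimes at once, and to give a short proof of the bound $\gamma<p$. No result of the papers just cited is used in the proofs.

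The paper is organized as follows. Section~\ref{sec:model} recalls the model. In Section~\ref{sec:main} we define the relevant coefficients and state the theorem (Theorem~\ref{th:main}). Section~\ref{sec:discuss} comments on the argument, and Section~\ref{sec:proofs} contains the proofs.

\section{The model}\label{sec:model}

Throughout the paper $a>0$, $p\in[0,1)$ and $q:=1-p$; we write $\vee$ and $\wedge$ for maximum and minimum. The date of the disturbance has a probability density $f$ with compact support in $[0,+\infty)$. We denote by $\Esupp(f)$ the support of the measure $f(x)\dd x$, by $\underline t_f$ and $\overline t_f$ its minimum and maximum, and we put $G(y):=\int_0^y f(x)\dd x$.

A \emph{strategy} is a probability measure $\mu$ on $[0,+\infty)$, with distribution function $F_\mu(y):=\mu([0,y])$. If the population follows $\mu$ and the disturbance occurs at $x$, an individual arriving at $y\ge0$ has fitness
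\[
\psi_\mu(y|x)=
\begin{cases}
p\,e^{-aF_\mu(y)} & \text{if } y\le x,\\
e^{-a(F_\mu(y)-qF_\mu(x))} & \text{if } y>x.
\end{cases}
\]
In the second line, $qF_\mu(x)$ is the mass of competitors removed by the disturbance. Averaging over $x$, we obtain the expected fitness
\begin{equation}\label{eq:phi}
\phi_\mu(y)=e^{-aF_\mu(y)}H_\mu(y),\qquad
H_\mu(y):=p+\int_0^y\big(e^{aqF_\mu(x)}-p\big)f(x)\dd x .
\end{equation}
The integrand is at least $qf$. Thus, for every $\mu$, the function $H_\mu$ is absolutely continuous and nondecreasing, and $H_\mu(\overline t_f)\ge1$. In particular $\phi_\mu$ is right-continuous and $e^{-a}\le\sup\phi_\mu\le1$.

As in \cite{BZA}, we call $\mu$ an \emph{evolutionarily stable strategy} (ESS) if $\phi_\mu(y)=\sup\phi_\mu$ for every $y\in\supp(\mu)$. We refer to this supremum as the \emph{fitness} of the ESS.

\section{Main result}\label{sec:main}

The ESS is described by three coefficients introduced in \cite{BZA}: the critical competition $a_M$, the date $x_c$ before which there are no arrivals (except possibly at time $0$), and the fraction $\gamma$ arriving at time $0$. To define them, let
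\begin{equation}\label{eq:W}
k(z):=(1\vee z)^q-p,\qquad W(z):=\int_1^z\frac{\dd v}{k(v)},\qquad z\in\R .
\end{equation}
For $z\ge1$ this is the integral $\int_1^z(v^{1-p}-p)^{-1}\dd v$ of \cite{BZA}, while
\begin{equation}\label{eq:linear}
W(z)=(z-1)/q\qquad\text{for } z\le1 .
\end{equation}
Since $k$ is continuous and $0<q\le k(z)\le1\vee z$, the function $W$ is an increasing bijection of $\R$, and both $W$ and $W^{-1}$ are of class $C^1$.

\begin{defn}
If $p=0$, set $a_M:=+\infty$. Otherwise $a_M=a_M(p)>0$ is determined by $W(e^{a_M})=1/p$.
\end{defn}

\begin{defn}
If $a>a_M$, set $x_c:=0$. Otherwise $x_c$ is the largest solution of
\begin{equation}\label{eq:xc}
1-G(x_c)=\big(q+1/W(e^a)\big)^{-1}.
\end{equation}
\end{defn}
When $a\le a_M$ we have $1/W(e^a)\ge p$, so the right-hand side lies in $(0,1]$ and a largest solution exists by continuity of $G$.

\begin{defn}
If $a\le a_M$, set $\gamma:=0$. Otherwise $\gamma\in(0,1)$ is the solution of
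\begin{equation}\label{eq:gamma}
e^{-a\gamma}\big(W(e^a)-W(e^{a\gamma})\big)=1/p .
\end{equation}
\end{defn}
When $a>a_M$ the left-hand side decreases strictly and continuously from $W(e^a)>1/p$ to $0$ as $\gamma$ runs through $[0,1]$, so there is exactly one solution.

\begin{teo}[{\cite[Theorem 3.5]{BZA}}]\label{th:main}
Let $a>0$, $p\in[0,1)$, and let $f$ be a probability density with compact support in $[0,+\infty)$. There is exactly one ESS. It has the form $\mu=\gamma\delta_0+(1-\gamma)\nu$, where $\nu$ is an absolutely continuous probability measure and $\supp(\nu)=[x_c,\overline t_f]\cap\Esupp(f)$. For $x\ge x_c$, the value $F_\nu(x)$ is determined by
\begin{equation}\label{eq:implicit}
\int_{\exp(a\gamma)}^{\exp(a(1-\gamma)F_\nu(x)+a\gamma)}\frac{\dd z}{z^{1-p}-p}=\frac1\lambda\int_{x_c}^xf(y)\dd y,
\end{equation}
where the fitness $\lambda=\sup\phi_\mu$ is given by
\begin{equation}\label{eq:lambda}
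\lambda=
\begin{cases}
\big(1+(1-p)W(e^a)\big)^{-1} & \text{if } a\le a_M,\\
p\,e^{-a\gamma} & \text{if } a>a_M.
\end{cases}
\end{equation}
Moreover,
\[
\begin{aligned}
a<a_M\quad&\Longrightarrow\quad \gamma=0,\ \ x_c>\underline t_f;\\
a=a_M\quad&\Longrightarrow\quad \gamma=0,\ \ x_c=\underline t_f;\\
a>a_M\quad&\Longrightarrow\quad 0<\gamma<(1-a_M/a)\wedge p,\ \ x_c=0.
\end{aligned}
\]
\end{teo}

\begin{rem}\label{rem:onepiece}
The proof describes the ESS without distinguishing between regimes. Its fitness is the only positive root of
\begin{equation}\label{eq:root}
W(p/\lambda)+1/\lambda=W(e^a),
\end{equation}
and, for all $y\ge0$,
\begin{equation}\label{eq:solution}
F_\mu(y)=\frac1a\log\big(1\vee Z(y)\big),\qquad\text{where}\qquad
W(Z(y))=W(p/\lambda)+G(y)/\lambda .
\end{equation}
\end{rem}

\section{Discussion}\label{sec:discuss}

Formula \eqref{eq:solution} accounts for the phase transition. An individual alone at time $0$ would have fitness $p$, and $Z(0)=p/\lambda$ compares this with the fitness of the ESS. If $Z(0)<1$, an early arrival does not pay, and the population waits until $Z$ rises above $1$. If $Z(0)>1$, individuals crowd at time $0$ until competition has lowered their fitness from $p$ to $\lambda$. The threshold is therefore $\lambda=p$. Since $f$ does not appear in \eqref{eq:root}, it affects neither $\lambda$ nor the threshold.

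Two points of comparison with \cite{BZA} deserve mention. First, the proof given there derives necessary conditions and leaves the verification of the resulting strategy implicit. Lemma~\ref{lem:max} below is an equivalence, so it provides existence as well.

Second, the argument for $\gamma<p$ in the arXiv version of \cite{BZA} (Section 5, details on Remark 3.4) contains a sign slip. The integral of $(v^q-p)^{-1}-v^{-q}$ is subtracted from that of $v^{-q}$, whereas it should be added. With the correct sign, the estimate used there is a lower bound, while an upper bound is needed. The inequality $\gamma<p$ is nevertheless true. Step 4 below proves the stronger statement
\begin{equation}\label{eq:stronger}
e^{a\gamma}+(1-p)e^{ap\gamma}<e^{ap}\qquad\text{whenever } a>a_M .
\end{equation}

\section{Proofs}\label{sec:proofs}

We use two standard facts about an absolutely continuous function on a compact interval. It is the integral of its derivative, and its composition with a Lipschitz function is absolutely continuous (the chain rule holding almost everywhere when the outer function is $C^1$).

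\begin{lem}\label{lem:max}
Let $\lambda>0$. A strategy $\mu$ is an ESS with fitness $\lambda$ if and only if
\begin{equation}\label{eq:max}
e^{aF_\mu(y)}=1\vee\frac{H_\mu(y)}{\lambda}\qquad\text{for all } y\ge0 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:phi}, condition \eqref{eq:max} says precisely that $\phi_\mu\le\lambda$ everywhere, with equality wherever $F_\mu>0$.

Let $\mu$ be an ESS with fitness $\lambda$, and let $F_\mu(y)>0$. Put $s:=\max(\supp(\mu)\cap[0,y])$. Then $F_\mu(s)=F_\mu(y)$ and $H_\mu(s)\le H_\mu(y)$, whence $\lambda=\phi_\mu(s)\le\phi_\mu(y)\le\lambda$.

Conversely, assume \eqref{eq:max} and take $y\in\supp(\mu)$. On $(y,+\infty)$ we have $F_\mu>0$, hence $\phi_\mu=\lambda$. Right-continuity gives $\phi_\mu(y)=\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: uniqueness.}
Let $\mu$ be an ESS with fitness $\lambda$, and put $Z:=H_\mu/\lambda$. By Lemma~\ref{lem:max}, $e^{aF_\mu}=1\vee Z$, so \eqref{eq:phi} gives
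\begin{equation}\label{eq:ode}
\lambda Z'=k(Z)f\quad\text{a.e.},\qquad \lambda Z(0)=p .
\end{equation}
Thus $(W\circ Z)'=f/\lambda$ a.e., and integration yields \eqref{eq:solution}. As $y\to+\infty$ we have $G(y)\to1$ and $1\vee Z(y)\to e^a>1$, so \eqref{eq:root} holds. The left-hand side of \eqref{eq:root} decreases strictly and continuously from $+\infty$ to $W(0)<0$ as $\lambda$ runs through $(0,+\infty)$. Since $W(e^a)>0$, there is exactly one root. It determines $\mu$ through \eqref{eq:solution}.

\medskip\noindent
\emph{Step 2: existence.}
Let $\lambda$ be that root and define $Z$ by the second equation in \eqref{eq:solution}. Then $Z$ is nondecreasing and absolutely continuous, and it equals $e^a$ on $[\overline t_f,+\infty)$. Hence the first equation in \eqref{eq:solution} defines a strategy $\mu$, with $F_\mu$ absolutely continuous on $[0,+\infty)$. Differentiating, we recover \eqref{eq:ode}. Since $k(Z)=e^{aqF_\mu}-p$, this means that $\lambda Z=H_\mu$. So \eqref{eq:max} holds, and $\mu$ is an ESS with fitness $\lambda$.

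\medskip\noindent
\emph{Step 3: identification of the coefficients.}
If $p>0$, the left-hand side of \eqref{eq:root} takes the value $1/p=W(e^{a_M})$ at $\lambda=p$. By monotonicity,
\[
\lambda>p,\quad\lambda=p,\quad\lambda<p\qquad\text{according as}\qquad a<a_M,\quad a=a_M,\quad a>a_M .
\]
This remains true for $p=0$, when $\lambda>p$ and $a<a_M$.

Suppose that $a\le a_M$. Then $Z(0)=p/\lambda\le1$, so $F_\mu(0)=0=\gamma$. By \eqref{eq:linear}, equation \eqref{eq:root} reads $(1/\lambda-1)/q=W(e^a)$, which is the first line of \eqref{eq:lambda}. Consequently \eqref{eq:xc} reads $1-G(x_c)=(1-\lambda)/q$, that is,
\[
G(x_c)=(\lambda-p)/q=-\lambda W(p/\lambda).
\]
If $\lambda>p$, then $G(x_c)>0$ and $x_c>\underline t_f$. If $\lambda=p$, then $x_c$ is the largest zero of $G$, namely $\underline t_f$. In either case \eqref{eq:solution} gives $Z(x_c)=1$.

Suppose that $a>a_M$. Then $e^{aF_\mu(0)}=Z(0)=p/\lambda>1$. Substituting $\lambda=pe^{-aF_\mu(0)}$ in \eqref{eq:root}, we see that $F_\mu(0)$ solves \eqref{eq:gamma}. Hence $F_\mu(0)=\gamma$, and the second line of \eqref{eq:lambda} follows. Recall that here $x_c=0$.

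In both cases $F_\mu(0)=\gamma<1$ and $Z(x_c)=e^{a\gamma}\ge1$. Therefore $\nu:=(\mu-\gamma\delta_0)/(1-\gamma)$ is an absolutely continuous probability measure with $\nu([0,x_c])=0$, and \eqref{eq:solution} gives
\[
W\big(e^{aF_\mu(x)}\big)-W(e^{a\gamma})=\big(G(x)-G(x_c)\big)/\lambda\qquad\text{for } x\ge x_c .
\]
This is \eqref{eq:implicit}. As $W$ is strictly increasing, $\nu$ and the restriction of $f(x)\dd x$ to $[x_c,+\infty)$ vanish on the same intervals, so they have the same support. That support is $[x_c,\overline t_f]\cap\Esupp(f)$. Indeed, only the point $x_c$ could be in doubt, and only if $x_c>0$. In that case $G(x)>G(x_c)$ for all $x>x_c$ by maximality, so $x_c$ belongs to both sets.

\medskip\noindent
\emph{Step 4: the upper bounds on $\gamma$.}
Let $a>a_M$ and $u:=e^{a\gamma}\in(1,e^a)$. Equation \eqref{eq:gamma} states that
\begin{equation}\label{eq:u}
u=p\int_u^{e^a}\frac{\dd z}{z^q-p}.
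\end{equation}
The substitution $z=uv$ gives
\[
W(e^{a_M})=\frac1p=\int_1^{e^a/u}\frac{\dd v}{(uv)^q-p}<W(e^a/u),
\]
so $a_M<a(1-\gamma)$, that is, $\gamma<1-a_M/a$. Finally, $z^q-p>z^q(1-pu^{-q})>0$ for $z>u$. Multiplying \eqref{eq:u} by $1-pu^{-q}$, we get
\[
u-pu^p<p\int_u^{e^a}z^{-q}\dd z=e^{ap}-u^p .
\]
This is \eqref{eq:stronger}. In particular $u<e^{ap}$, that is, $\gamma<p$.
\end{proof}

\end{document}
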